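\documentclass[]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{No Uniform Polynomial Rate for Heat Kernel Regression on Non-Collapsed Manifolds of Nonnegative Ricci Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Lerman studied regression with responses in a compact Riemannian manifold and with heat kernel noise. They obtained the posterior contraction rate $n^{-1/4+\epsilon}$ on a fixed manifold and asked how their constants depend on the geometry. We show that in every dimension $D\geq 7$, no polynomial rate holds uniformly over the manifolds with nonnegative Ricci curvature, diameter at most one and volume at least a fixed small constant. On this class no posterior and no estimator has a uniform rate better than $\exp(-C(\log\log n)^2)$, even if the manifold is known and the regression function is constant. The reason is a family of metrics on $\Sb^4\times\Sb^3$ with points at distance at least $\ell$ whose heat kernels, at any fixed time and for small $\ell$, differ by at most $\exp(-\exp(c\sqrt{\log(1/\ell)}))$. The construction also gives a non-collapsed Ricci limit space whose heat kernel embedding is not bi-H\"older. Conversely, for Lipschitz regression functions, the discretized Brownian motion prior contracts uniformly at the rate $(\log n)^{-1/2}$. This rate is optimal when the volume bound is dropped.
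\end{abstract}

\section{Introduction}

When the responses of a regression problem lie in a Riemannian manifold $M$, the heat kernel of $M$ is the intrinsic substitute for Gaussian noise. It underlies the diffusion means of Eltzner et al.~\cite{EHHS} and the Bayesian regression model of Wang and Lerman~\cite{WL}. The latter work places a discretized Brownian motion (BM) prior on the regression function. For a Lipschitz function and a fixed compact $M$, it gives the contraction rate $n^{-1/4+\epsilon}$.

The geometry enters that result through a stability estimate~\cite[Lemma~2.1]{WL}. For constant functions and the $L_1$ norm, it reads
\begin{equation}\label{eq:WL}
C_0\dist_M(x,y)\leq \tfrac12\|p_{\sigma^2}(x,\cdot)-p_{\sigma^2}(y,\cdot)\|_1\leq C_1\dist_M(x,y),
\end{equation}
where $p_{\sigma^2}$ is the heat kernel at time $\sigma^2$. The first inequality turns an estimate of the law of the data into an estimate of a point of $M$. Its constant is obtained by compactness and contradiction, and \cite[Section~6.1]{WL} asks for the dependence of the constants on the geometry.

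The natural candidates are the dimension, a lower bound on the Ricci curvature, an upper bound on the diameter and a lower bound on the volume. These quantities give two-sided bounds for the heat kernel, and they control $C_1$, the covering numbers and the prior mass (see Section~\ref{sec:upper}). One should not expect them to control $C_0$, since heat kernels can fail to separate points in a Lipschitz way near a singularity~\cite{AHPT,HS}. However, a H\"older version of the first inequality in~\eqref{eq:WL} would still give a uniform polynomial rate, and a H\"older estimate does hold near the round sphere~\cite{WZ}.

The goal of this paper is to show that there is no H\"older version in general, and that the best rate which these four quantities guarantee is close to logarithmic.

\subsection{Setting}\label{sec:setting}

Manifolds are smooth, compact, connected and without boundary, unless stated otherwise. We write $\mu$ for the Riemannian measure of $M$ and $p_s(x,y)$ for the kernel of $e^{s\Delta/2}$. Let $\PP=C([0,1],M)$. As in~\cite{WL}, we observe $n$ i.i.d.\ pairs $(t_i,x_i)\in[0,1]\times M$ with density
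\[
p(t)\,p_{\sigma^2}(f_0(t),x),
\]
where $p$ is a probability density on $[0,1]$, $\sigma>0$ is fixed and $f_0\in\PP$ is unknown. Expectation over the data is denoted by $\E_{f_0}$. Errors are measured by
\[
d_q(f_1,f_2)=\Big(\int_0^1\dist_M(f_1(t),f_2(t))^q\,p(t)\,dt\Big)^{1/q},\qquad 1\leq q<\infty,
\]
and $d_\infty$ is the uniform distance. Since $d_1\leq d_q$, we state the lower bounds for $d_1$.

We use two classes of manifolds:
\begin{align*}
\MM_D&=\{M:\ \dim M=D,\ \Ric\geq0,\ \operatorname{diam}M\leq1\},\\
\MM_D(v)&=\{M\in\MM_D:\ \mu(M)\geq v\}.
\end{align*}
For a fixed $v>0$, the second class is called \emph{non-collapsed}.

\subsection{Priors and General Procedures}

The \emph{continuous BM prior} is the law of Brownian motion on $M$ with a uniformly distributed starting point. If $1/h$ is an integer, the \emph{discretized BM prior} $\Pi_h$ with sidelength $h$ keeps the values of this process at the times $0,h,2h,\dots,1$ and joins them by minimizing geodesics, which are almost surely unique. Both priors are invariant under the isometries of $M$.

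Our lower bounds are not restricted to these priors. A \emph{procedure} $Q_n$ is a Markov kernel that assigns a probability measure on $\PP$ to the data. It may depend on $M$, $p$ and $\sigma$. Every posterior distribution is a procedure, and so is every estimator, viewed as a point mass.

\subsection{Main Theorems}

\subsubsection{Distinct Points with Almost Identical Heat Kernels}

\begin{theorem}\label{thm:kernel}
There is an absolute constant $c_0>0$, and for each $D\geq7$ there are constants $v_D,C_D>0$, with the following property. For every sufficiently small $\ell>0$ there is a manifold $M_\ell\in\MM_D(v_D)$, diffeomorphic to $\Sb^4\times\Sb^3\times(\Sb^1)^{D-7}$, and an orbit $\{x_\vartheta:\vartheta\in\R/2\pi\Z\}$ of an isometric circle action on $M_\ell$, such that
\begin{equation}\label{eq:sep}
\dist_{M_\ell}(x_\vartheta,x_{\vartheta'})\geq\ell\,|e^{i\vartheta}-e^{i\vartheta'}|\qquad\text{for all }\vartheta,\vartheta'.
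\end{equation}
For every $\sigma>0$, if $\ell\leq\ell_0(D,\sigma)$, then for all $\vartheta$ and all $1\leq q\leq\infty$,
\begin{equation}\label{eq:close}
\|p_{\sigma^2}(x_\vartheta,\cdot)-p_{\sigma^2}(x_0,\cdot)\|_q\leq\exp\Big(-\exp\big(c_0\sqrt{\log(1/\ell)}\big)\Big).
\end{equation}
The sectional curvatures of $M_\ell$ are at most $C_D\ell^{-2}$ in absolute value, and its injectivity radius is at least $\ell/C_D$.
\end{theorem}

The right-hand side of~\eqref{eq:close} is eventually smaller than every power of $\ell$. Thus no H\"older version of~\eqref{eq:WL} holds uniformly on $\MM_D(v_D)$. By the last assertion, $1/C_0$ is not even bounded on this class by a polynomial in the maximal curvature and the inverse injectivity radius.

\subsubsection{A Lower Bound for Every Procedure}

\begin{theorem}\label{thm:lower}
Let $D\geq7$, $C_*=8/c_0^2$ and
\[
\epsilon_n=\exp\big(-C_*(\log\log n)^2\big).
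\]
There are manifolds $M^{(n)}\in\MM_D(v_D)$ such that the following holds for every $\sigma>0$, every $n\geq n_0(D,\sigma)$ and every density $p$. For each procedure $Q_n$ on $M^{(n)}$ there is a constant function $f_0$ with
\[
\E_{f_0}\,Q_n\big(f:\ d_1(f,f_0)\leq\epsilon_n\big)\leq2\sqrt{\epsilon_n}.
\]
A single $f_0$ serves for the posteriors of the continuous BM prior and of all the discretized BM priors.
\end{theorem}

Note that $\epsilon_n=(\log n)^{-C_*\log\log n}$. The manifold changes with $n$, so there is no conflict with the theorem of~\cite{WL}. In Section~\ref{sec:limit} we obtain almost the same bound on one fixed singular space.

\subsubsection{A Uniform Rate for the Discretized BM Prior}

\begin{theorem}\label{thm:upper}
Fix $D\geq1$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] Let $0<\beta<1/2$, and assume that $1/h_n$ is an integer and $n^{-1+\beta}\leq h_n\leq n^{-\beta}$. There is $C=C(D,\sigma,\beta)$ such that for all $L>0$ and $1\leq q<\infty$,
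\[
\sup\ \E_{f_0}\,\Pi_{h_n}\Big(f:\ d_q(f,f_0)>\frac{C}{\sqrt{\log n}}\ \Big|\ \{(t_i,x_i)\}_{i=1}^n\Big)\longrightarrow0 .
\]
The supremum is over all $M\in\MM_D$, all densities $p$ and all $L$-Lipschitz $f_0\in\PP$.
\item[(b)] For all large $n$ there is a flat torus in $\MM_D$ on which every procedure $Q_n$ satisfies, for some constant function $f_0$,
\[
\E_{f_0}\,Q_n\Big(f:\ d_1(f,f_0)\leq\frac{\sigma}{8\sqrt{\log n}}\Big)\leq\frac12 .
\]
\end{enumerate}
\end{theorem}

Part (a) covers the sidelengths of order $n^{-1/2+2\epsilon}$ used in~\cite{WL}. The optimal uniform rate on $\MM_D$ is therefore $(\log n)^{-1/2}$. On $\MM_D(v_D)$ with $D\geq7$, it lies between $(\log n)^{-C_*\log\log n}$ and $(\log n)^{-1/2}$. We do not close this gap.

\subsection{Main Contributions and Relation to Earlier Work}

The main contribution is Theorem~\ref{thm:kernel}. The map $x\mapsto p_s(x,\cdot)$ is the heat kernel embedding of B\'erard, Besson and Gallot~\cite{BBG}. Portegies~\cite{Por} gave uniform embedding estimates when the injectivity radius is also bounded below. On compact spaces with synthetic Ricci and dimension bounds, the map is a Lipschitz homeomorphism onto its image, but its inverse need not be Lipschitz~\cite{AHPT}. Honda and Sire~\cite{HS} characterized the non-collapsed spaces on which it is locally almost isometric, after normalization, for small times. B.~Wang and Zhao~\cite{WZ} proved that the first eigenfunctions give a uniformly bi-H\"older map when $\Ric\geq D-1$ and the volume is almost maximal, and that this map need not be uniformly bi-Lipschitz. To our knowledge, the failure of every H\"older bound in the non-collapsed case is new.

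The closest earlier example that we know is the metric horn of Deng and Zhao~\cite{DZ}, on which the non-radial parts of solutions of the heat equation vanish to infinite order at the tip. That space is collapsed: its cross-sections shrink faster than linearly, which a volume bound forbids. A recent preprint~\cite{Freq} constructs a harmonic function of polynomial growth and unbounded frequency on a manifold with positive Ricci curvature and Euclidean volume growth. For~\eqref{eq:close}, one exceptional function is not enough. Every eigenfunction of moderate eigenvalue must be almost constant on the same orbit.

Our construction borrows three ideas. Cones with slowly varying cross-sections of fixed volume come from Colding and Naber~\cite{CN}. Deforming $\Sb^3\times\Sb^3$ through invariant metrics of positive Ricci curvature, so as to alter a group action, is due to Bru\`e, Naber and Semola~\cite{BNS}, who did so for circle actions in a collapsed setting. The acceleration of diffusion by hyperbolic automorphisms of a torus is known from dynamics~\cite{FW}. The new ingredient is a diffeomorphism of $\Sb^3\times\Sb^3$ that induces such an automorphism on a two-torus of symmetries (Lemma~\ref{lem:Phi}). It lets us repeat the deformation any number of times while the cross-sections stay in a compact family.

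The second contribution is the pair of statistical bounds in Theorems~\ref{thm:lower} and~\ref{thm:upper}. Earlier lower bounds for means on manifolds, such as~\cite{HEH}, exploit distributions whose mean is almost non-unique. Here the noise distribution is known and the parameter is identifiable. Theorem~\ref{thm:upper} uses classical tools, namely logarithmic convexity and a prior mass argument in the spirit of~\cite{GGV}, and its part (b) is elementary.

\subsection{Organization of the Rest of the Paper}

Sections~\ref{sec:kernel}, \ref{sec:lower} and~\ref{sec:upper} prove Theorems~\ref{thm:kernel}, \ref{thm:lower} and~\ref{thm:upper}, in this order. Section~\ref{sec:limit} extends the lower bound to a fixed limit space, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Proof of Theorem~\ref{thm:kernel}}\label{sec:kernel}

Until the last step we take $D=7$. The manifold is the double of a long, almost conical neck whose narrow end is closed by a small cap. A two-torus acts on it by isometries. Along the neck, the cross-section returns to its initial shape about $\sqrt{\log(1/\ell)}$ times, and each return twists the action by a hyperbolic matrix. Every nonzero Fourier mode of the torus therefore has a very large frequency somewhere in the neck, and this keeps it away from the cap.

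Section~\ref{sec:standard} recalls standard estimates. Sections~\ref{sec:cross} and~\ref{sec:manifold} construct the cross-sections and the manifold. Section~\ref{sec:eigen} estimates the eigenfunctions and the heat kernel, and Section~\ref{sec:conclude} chooses the parameters.

\subsection{Standard Estimates}\label{sec:standard}

Let $M\in\MM_D$ and $V(x,\rho)=\mu(B(x,\rho))$. The Bishop--Gromov inequality states that
\begin{equation}\label{eq:BG}
V(x,\rho)\geq(\rho/\rho')^D\,V(x,\rho'),\qquad 0<\rho\leq\rho'.
\end{equation}
In particular, $V(x,\rho)\geq\rho^D\mu(M)$ for $\rho\leq1$. The estimates of Li and Yau~\cite{LY} give $C=C(D)$ such that
\begin{equation}\label{eq:LY}
\frac{e^{-\dist_M(x,y)^2/s}}{C\,V(x,\sqrt s)}\leq p_s(x,y)\leq\frac{C\,e^{-\dist_M(x,y)^2/(4s)}}{V(x,\sqrt s)},\qquad s>0.
\end{equation}
Consequently,
\begin{equation}\label{eq:bounded}
C(D,s)^{-1}\leq\mu(M)\,p_s(x,y)\leq C(D,s).
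\end{equation}
Finally, suppose that $F\geq0$ and $\Delta F\geq0$ on $B(x,\rho)$, where $2\rho\leq\operatorname{diam}M$. The mean value inequality of Li and Schoen~\cite{LS} states that
\begin{equation}\label{eq:MV}
F(x)\leq\frac{C(D)}{V(x,\rho)}\int_{B(x,\rho)}F\,d\mu .
\end{equation}

\subsection{The Cross-Sections}\label{sec:cross}

We view $\Sb^3$ as the unit sphere of $\C^2=\R^4$. Let $\T=\R^2/2\pi\Z^2$, and for $\theta\in\T$ let $R(\theta)=\operatorname{diag}(e^{i\theta_1},e^{i\theta_2})\in O(4)$. Put
\[
A=\begin{pmatrix}2&3\\1&2\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}2&-3\\-1&2\end{pmatrix}.
\]
The torus $\T$ acts on $X=\Sb^3\times\Sb^3$ by
\[
\theta\cdot(z,w)=(R(\theta)z,\ R(A\theta)w).
\]

\begin{lemma}\label{lem:Phi}
There is a smooth map $\Psi:\Sb^3\to O(4)$ such that
\begin{equation}\label{eq:Psi}
\Psi(R(\theta)w)=R(A\theta)\,\Psi(w)\,R(-A^{-1}\theta).
\end{equation}
The diffeomorphism $\Phi(z,w)=(w,\Psi(w)z)$ of $X$ satisfies
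\begin{equation}\label{eq:Phi}
\Phi(\theta\cdot y)=(A\theta)\cdot\Phi(y),\qquad\theta\in\T,\ y\in X.
\end{equation}
\end{lemma}

\begin{proof}
The maps $J_1(z_1,z_2)=(\bar z_1,z_2)$ and $J_2(z_1,z_2)=(z_1,\bar z_2)$ both have determinant $-1$. Hence there is a smooth path $\Gamma:[0,\pi/2]\to O(4)$ that equals $J_1$ near $0$ and $J_2$ near $\pi/2$. For $w=(e^{i\theta_1}\cos s,\ e^{i\theta_2}\sin s)$ with $0<s<\pi/2$, define
\[
\Psi(w)=R(A\theta)\,\Gamma(s)\,R(-A^{-1}\theta).
\]
This map is smooth and satisfies~\eqref{eq:Psi} where $w_1w_2\neq0$. Moving $J_k$ past $R(\xi)$ changes the sign of $\xi_k$. Since
\[
A\theta=(2\theta_1+3\theta_2,\ \theta_1+2\theta_2),\qquad -A^{-1}\theta=(-2\theta_1+3\theta_2,\ \theta_1-2\theta_2),
\]
we get $\Psi(w)=R(4\theta_1,2\theta_1)J_1$ for $s$ near $0$, and $\Psi(w)=R(6\theta_2,4\theta_2)J_2$ for $s$ near $\pi/2$. The first expression depends only on $w_1/|w_1|$ and the second only on $w_2/|w_2|$. Thus $\Psi$ extends smoothly across the circles $w_2=0$ and $w_1=0$, and~\eqref{eq:Psi} holds everywhere by continuity.

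Replacing $\theta$ by $A\theta$ in~\eqref{eq:Psi} gives
\begin{equation}\label{eq:Psi2}
\Psi(R(A\theta)w)=R(A^2\theta)\,\Psi(w)\,R(-\theta).
\end{equation}
Therefore $\Phi(\theta\cdot(z,w))=(R(A\theta)w,\ R(A^2\theta)\Psi(w)z)$, which is~\eqref{eq:Phi}.
\end{proof}

\begin{lemma}\label{lem:path}
There is a smooth family $\{g_u\}_{u\in\R}$ of $\T$-invariant metrics on $X$, all with positive Ricci curvature and the same Riemannian measure, such that $g_0=|dz|^2+|dw|^2$ and $g_{u+1}=\Phi^*g_u$.
\end{lemma}

\begin{proof}
Let $\omega=\Psi^{-1}d\Psi$, a one-form in the variable $w$ with values in $\mathfrak{so}(4)$. For $0<\alpha\leq1$ and $0\leq\tau\leq1$, define
\[
G_{\alpha,\tau}=\alpha^{-1}|dw|^2+\alpha\,|dz+\tau\omega z|^2 .
\]
By~\eqref{eq:Psi2}, the action of $\theta$ replaces $\omega$ by $R(\theta)\omega R(-\theta)$. It therefore multiplies $dz+\tau\omega z$ by $R(\theta)$, so $G_{\alpha,\tau}$ is invariant. The substitution $(dz,dw)\mapsto(dz+\tau\omega z,dw)$ has determinant one, and the two factors have equal dimension. Thus the Riemannian measure does not depend on $(\alpha,\tau)$.

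The metric $G_{\alpha,0}$ is a product of round spheres. Since $|dz+\omega z|=|d(\Psi z)|$, we have
\[
G_{\alpha,1}=\Phi^*(\alpha^{-1}|dz|^2+\alpha|dw|^2).
\]
Hence $\Ric(G_{\alpha,\tau})>0$ for $\tau\in\{0,1\}$, and $G_{1,1}=\Phi^*G_{1,0}$.

Next, the projection $(z,w)\mapsto w$ is a Riemannian submersion from $(X,G_{1,\tau})$ onto the unit sphere. Its fibers are unit spheres. They are totally geodesic, because the horizontal distribution comes from the $\mathfrak{so}(4)$-connection $\tau\omega$~\cite[Theorem~9.59]{Besse}. The metric $\alpha G_{\alpha,\tau}$ is obtained from $G_{1,\tau}$ by multiplying the metric of the fibers by $\alpha^2$. By the formulas for this canonical variation~\cite[Proposition~9.70]{Besse}, its Ricci tensor is the direct sum of the Ricci tensors of the fiber and the base, up to an error $O(\alpha^2)$. That is,
\[
\Ric(G_{\alpha,\tau})=2G_{1,\tau}+O(\alpha^2),
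\]
where the error is measured in $G_{1,\tau}$ and is uniform in $\tau$ by compactness. So there is $\alpha_0>0$ with $\Ric(G_{\alpha_0,\tau})>0$ for all $\tau$.

For $0\leq u\leq1$, let $g_u=G_{\alpha,\tau}$, where $(\alpha,\tau)$ runs along the segments
\[
(1,0)\to(\alpha_0,0)\to(\alpha_0,1)\to(1,1),
\]
with a smooth parametrization that is stationary near the corners and the endpoints. For $j\in\Z$ put $g_{u+j}=(\Phi^j)^*g_u$. These metrics are invariant by~\eqref{eq:Phi}. They have the same measure, because $\Phi^*g_0=G_{1,1}$ has the measure of $g_0$.
\end{proof}

Let $E=E_u=\frac12g_u^{-1}\partial_ug_u$. This endomorphism is $g_u$-symmetric, and it is trace-free because the measure is constant in $u$. Since $g_{u+1}=\Phi^*g_u$, compactness gives absolute constants $0<\kappa\leq1\leq\Lambda$ such that for all $u$,
\begin{equation}\label{eq:uniform}
\begin{gathered}
\Ric(g_u)\geq\kappa g_u,\qquad |E|,\ |\partial_uE|,\ |\dv E|\leq\Lambda,\\
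g_{u'}\leq\Lambda^2g_u\quad\text{whenever }|u-u'|\leq2 .
\end{gathered}
\end{equation}
The norms and the divergence are those of $g_u$.

\subsection{The Manifold}\label{sec:manifold}

Put $K=\Lambda^2/\kappa$. The speed at which the neck runs through the family $g_u$ is described by a function $u(r)$ of the radius.

\begin{definition}\label{def:profile}
Let $0<r_0\leq2^{-11}$. A \emph{profile with inner scale $r_0$} is a smooth nondecreasing function $u$ on $(0,\infty)$ that vanishes on $(0,8r_0]$, is constant on $[1/8,\infty)$ and satisfies
\begin{equation}\label{eq:profile}
u'(r)\leq\frac1r,\qquad|u''(r)|\leq\frac2{r^2},\qquad\int_0^\infty r\,u'(r)^2\,dr\leq\frac1{2K}.
\end{equation}
\end{definition}

We fix an absolute constant $\delta>0$ that is small enough for Lemma~\ref{lem:cap} below and satisfies
\begin{equation}\label{eq:delta}
14\Lambda\delta^2\leq\kappa/2,\qquad40\Lambda\delta\leq1 .
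\end{equation}

\subsubsection{The Neck}

Given a profile, let $\varphi$ solve $\varphi''=-K(u')^2\varphi$ with $\varphi(r)=\delta r$ for $r\leq8r_0$. As long as $\varphi$ is positive it is concave, so $\varphi\leq\delta r$ and
\[
\varphi'\geq\delta-K\delta\int_0^\infty r(u')^2\,dr\geq\delta/2 .
\]
Hence $\delta r/2\leq\varphi\leq\delta r$ for all $r$. On $[1/8,1/4]$, where $\varphi'$ is constant, we modify $\varphi$ by multiplying $\varphi'$ by a fixed smooth nonincreasing cutoff that equals $1$ near $1/8$ and $0$ near $1/4$. Then on $(0,1/4]$,
\begin{equation}\label{eq:phi}
\delta r/4\leq\varphi\leq\delta r,\qquad0\leq\varphi'\leq\delta,\qquad\varphi''\leq-K(u')^2\varphi .
\end{equation}

\begin{lemma}\label{lem:neck}
The metric $dr^2+\varphi(r)^2g_{u(r)}$ on $[4r_0,1/4]\times X$ has $\Ric\geq0$. Its sectional curvatures are at most $Cr^{-2}$ in absolute value, where $C$ is an absolute constant.
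\end{lemma}

\begin{proof}
The shape operator of a level set of $r$ is $S=(\varphi'/\varphi)I+u'E$. Its trace $6\varphi'/\varphi$ is constant on the level set. Let $Y$ be a unit vector tangent to the level set, so that $|Y|_{g_u}=1/\varphi$. The Riccati, Codazzi and Gauss equations give
\begin{align*}
\Ric(\partial_r,\partial_r)&=-\tr(S'+S^2)=-6\varphi''/\varphi-(u')^2|E|^2,\\
\Ric(\partial_r,Y)&=(\dv S)(Y)-Y(\tr S)=u'\,(\dv E)(Y),\\
\Ric(Y,Y)&=\Ric(g_u)(Y,Y)-\langle(S'+(\tr S)S)Y,Y\rangle,
\end{align*}
where
\[
S'+(\tr S)S=\Big(\frac{\varphi''}\varphi+5\frac{(\varphi')^2}{\varphi^2}\Big)I+\Big(u''+6\frac{\varphi'}\varphi u'\Big)E+(u')^2\partial_uE .
\]
By~\eqref{eq:uniform}--\eqref{eq:phi},
\begin{gather*}
\Ric(\partial_r,\partial_r)\geq(6K-\Lambda^2)(u')^2,\qquad|\Ric(\partial_r,Y)|\leq\Lambda u'/\varphi,\\
\varphi^2\Ric(Y,Y)\geq\kappa-5\delta^2-(2+6+1)\Lambda\delta^2\geq\kappa/2 .
\end{gather*}
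Since $(6K-\Lambda^2)\kappa/2\geq\Lambda^2$, the Ricci tensor is nonnegative on the plane spanned by $\partial_r$ and $Y$. Every tangent vector lies in such a plane.

The same three equations express the full curvature tensor through the curvature of $\varphi^2g_u$, quadratic terms in $S$, the tangential derivative of $S$, and $S'$. Each of these is $O(r^{-2})$, by the construction of $\varphi$, by~\eqref{eq:profile} and by $g_{u+1}=\Phi^*g_u$.
\end{proof}

\subsubsection{The Cap}

\begin{lemma}\label{lem:cap}
If $\delta$ is sufficiently small, there are functions $0\leq a\leq b\leq2\delta r$ on $[7/4,8]$, with $a=b=\delta r$ for $r\geq4$, such that
\[
dr^2+a(r)^2|dz|^2+b(r)^2|dw|^2
\]
is a smooth metric with $\Ric\geq0$ on the product of a closed four-ball and $\Sb^3$. The center of the ball is at $r=7/4$.
\end{lemma}

\begin{proof}
Let $\chi\geq0$ be a fixed smooth convex function that equals $\max(3-r,0)$ outside $[5/2,7/2]$. Put $b=\delta(r+\chi)$, and put $a=\delta(r-\chi)$ for $r\geq2$. Thus $b=3\delta$ for $r\leq5/2$, and $a=\delta(2r-3)$ on $[2,5/2]$. If $\delta<1/4$, the graphs of $r-7/4$ and $\delta(2r-3)$ cross inside $(7/4,2)$. On $[7/4,2]$, let $a$ be a concave smoothing of the minimum of these two functions, modified only near the crossing. The stated inequalities follow from $0\leq\chi\leq5/4$.

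The region $r\leq5/2$ is the product of a round sphere and a rotationally symmetric four-ball. The ball is flat near its center, and its sectional curvatures are nonnegative because $a''\leq0$ and $0<a'\leq1$.

For $r\geq2$ the Ricci tensor is diagonal. Its radial eigenvalue is
\[
-3\frac{a''}a-3\frac{b''}b=3\delta\chi''\Big(\frac1a-\frac1b\Big)\geq0 .
\]
The other two eigenvalues are
\[
\frac2{a^2}-\frac{a''}a-2\frac{(a')^2}{a^2}-3\frac{a'b'}{ab}
\]
and the same expression with $a$ and $b$ interchanged. On $[2,8]$ the first term is of order $\delta^{-2}$, while the others are bounded and independent of $\delta$. Both eigenvalues are therefore positive for small $\delta$.
\end{proof}

\subsubsection{Assembling the Pieces}

Scale the cap, together with its coordinate $r$, by the factor $r_0$. It then agrees with the neck on $4r_0\leq r\leq8r_0$. Let $W$ be their union, so that $7r_0/4\leq r\leq1/4$ on $W$, and write $W_\rho=\{x\in W:r(x)\leq\rho\}$. The metric is a product near $\partial W$. Hence the double $M$ of $W$ is a smooth Riemannian manifold with $\Ric\geq0$, diffeomorphic to $\Sb^4\times\Sb^3$. The action of $\T$ on $X$ induces an isometric action on $M$ that preserves $W$ and $r$.

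Any two points of $M$ can be joined by a radial segment of length at most $1/4$ that ends in a central three-sphere of radius $3\delta r_0$, an arc in that sphere, and a radial segment of length at most $1/2$. So the diameter is at most $4/5$. It is at least $1/4$, as the distance between the two central spheres shows. By~\eqref{eq:phi} and Lemma~\ref{lem:cap},
\begin{equation}\label{eq:vol}
v_7:=\tfrac18(\delta/32)^6(2\pi^2)^2\leq\mu(M)\leq1 .
\end{equation}
Thus $M\in\MM_7(v_7)$ for every profile. Its sectional curvatures are $O(r_0^{-2})$.

\begin{lemma}\label{lem:orbit}
Let $8r_0\leq\rho\leq1/16$ and $j=\lfloor u(\rho)\rfloor$. For $x\in W$ with $r(x)=\rho$, put $x_\vartheta=\big(A^{-j}(\vartheta,\vartheta)\big)\cdot x$. Then, with $c_1=\delta/(8\Lambda)$,
\[
\dist_M(x_\vartheta,x_{\vartheta'})\geq c_1\rho\,|e^{i\vartheta}-e^{i\vartheta'}| .
\]
\end{lemma}

\begin{proof}
A curve between the two points that leaves the shell $\rho/2\leq r\leq2\rho$ has length at least $\rho\geq2c_1\rho$. In this shell $|u-j|\leq1+\log2\leq2$. By~\eqref{eq:uniform} and~\eqref{eq:phi}, the metric there dominates $(c_1\rho)^2(\Phi^j)^*g_0$. Write $x=(\rho,y)$. By~\eqref{eq:Phi}, $\Phi^j$ maps the $X$-component of $x_\vartheta$ to $(\vartheta,\vartheta)\cdot\Phi^j(y)$. The first component of this point is $e^{i\vartheta}$ times a fixed unit vector. Hence a curve that stays in the shell has length at least $c_1\rho|e^{i\vartheta}-e^{i\vartheta'}|$.
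\end{proof}

\subsection{Estimates for the Eigenfunctions and the Heat Kernel}\label{sec:eigen}

We say that $F:M\to\C$ has \emph{weight} $k\in\Z^2$ if $F(\theta\cdot x)=e^{i\langle k,\theta\rangle}F(x)$. Let $A_*$ be the transpose of $A^{-1}$. The first lemma bounds the frequency of such a function from below, and the second shows that the bound cannot be small at two distant places.

\begin{lemma}\label{lem:weight}
Let $F$ have weight $k\neq0$ and let $j\in\Z$. At every point of $W$ where $F$ is differentiable and $|u(r)-j|\leq2$,
\[
|\nabla F|\geq\frac{4|A_*^jk|}r\,|F|\geq\frac4r\,|F| .
\]
\end{lemma}

\begin{proof}
For $\xi\in\R^2$, let $Z_\xi$ be the vector field that generates the action in the direction $\xi$. On $X$ we have $|Z_\xi|_{g_0}^2\leq|\xi|^2+|A\xi|^2\leq25|\xi|^2$. By~\eqref{eq:Phi}, $\Phi^j$ carries $Z_\xi$ to $Z_{A^j\xi}$, so $|Z_\xi|_{g_j}\leq5|A^j\xi|$. Both in the cap and in the neck, the metric of a level set is at most $(2\delta r)^2g_{u(r)}$. By~\eqref{eq:uniform} and~\eqref{eq:delta}, the length of $Z_\xi$ in $M$ is therefore at most
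\[
10\Lambda\delta r|A^j\xi|\leq r|A^j\xi|/4 .
\]
Since $Z_\xi F=i\langle k,\xi\rangle F$, we obtain $|\langle k,\xi\rangle|\,|F|\leq\frac r4|A^j\xi|\,|\nabla F|$. Choose $\xi=A^{-j}A_*^jk$, for which $\langle k,\xi\rangle=|A_*^jk|^2$ and $A^j\xi=A_*^jk$. This gives the first inequality. The second holds because $A_*^jk$ is a nonzero integer vector.
\end{proof}

\begin{lemma}\label{lem:lattice}
For $k\in\Z^2\setminus\{0\}$ and every integer $m\geq0$,
\[
\max(|k|,|A_*^mk|)\geq3^{(m-1)/2}.
\]
\end{lemma}

\begin{proof}
The case $m=0$ is clear. Let $e_m=\det(k,A_*^mk)$. The eigenvalues $2\pm\sqrt3$ of $A_*$ are irrational, so $e_1$ is a nonzero integer. Also $e_0=0$, and $A_*^2=4A_*-I$ gives $e_{m+1}=4e_m-e_{m-1}$. By induction $|e_{m+1}|\geq3|e_m|$. Hence $|k|\,|A_*^mk|\geq|e_m|\geq3^{m-1}$ for $m\geq1$.
\end{proof}

The next lemma is a weighted energy estimate of Agmon type~\cite{Agmon}.

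\begin{lemma}\label{lem:barrier}
Let $\Delta\psi=-\lambda\psi$ on $M$, where $\psi$ has weight $k\neq0$ and $\|\psi\|_2=1$. Assume that $8r_0\leq\rho\leq1/16$ and $\lambda\leq\rho^{-2}$, and let $\nu=|A_*^{\lfloor u(\rho)\rfloor}k|$. Then
\[
\int_{W_\rho}|\psi|^2\,d\mu\leq4e^{-\nu}.
\]
\end{lemma}

\begin{proof}
Let $\Omega=W_{2\rho}\setminus W_\rho$. Define a Lipschitz function $\eta$ on $M$ by $\eta=\sinh\nu$ on $W_\rho$, $\eta=\sinh(\nu(2-r/\rho))$ on $\Omega$, and $\eta=0$ elsewhere. Integration by parts gives
\begin{equation}\label{eq:agmon}
\int_M\big(|\nabla(\eta\psi)|^2-\lambda\eta^2|\psi|^2\big)d\mu=\int_M|\nabla\eta|^2|\psi|^2d\mu=\frac{\nu^2}{\rho^2}\int_\Omega(1+\eta^2)|\psi|^2d\mu .
\end{equation}
The function $\eta\psi$ has weight $k$, so Lemma~\ref{lem:weight} applies to it almost everywhere. On $W_\rho$, the integrand on the left is therefore at least $15\rho^{-2}\eta^2|\psi|^2$. On $\Omega$ we have $|u-\lfloor u(\rho)\rfloor|\leq2$ and $r\leq2\rho$, so the integrand is at least
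\[
(4\nu^2-1)\rho^{-2}\eta^2|\psi|^2\geq\nu^2\rho^{-2}\eta^2|\psi|^2 .
\]
Substituting these bounds in~\eqref{eq:agmon} and cancelling the common term gives
\[
\sinh^2\nu\int_{W_\rho}|\psi|^2d\mu\leq\nu^2 .
\]
The lemma follows from $\sinh\nu\geq\nu\cosh(\nu/2)\geq\nu e^{\nu/2}/2$.
\end{proof}

\begin{proposition}\label{prop:kernel}
Let $8r_0\leq\rho\leq2^{-8}$ and $U=u(\sqrt\rho)-u(2\rho)$. For all $x\in W$ with $r(x)=\rho$, all $\theta\in\T$ and all $\sigma>0$,
\[
\|p_{\sigma^2}(x,\cdot)-p_{\sigma^2}(\theta\cdot x,\cdot)\|_\infty\leq C_\sigma\,\rho^{-4}\exp\big(-e^{U/2}/6\big),
\]
where $C_\sigma$ depends only on $\sigma$.
\end{proposition}

\begin{proof}
The action of $\T$ commutes with $\Delta$. So $L_2(M;\C)$ has an orthonormal basis of functions $\psi_i$ with $\Delta\psi_i=-\lambda_i\psi_i$, where $\psi_i$ has a weight $k_i$. Let $s=\sigma^2/2$. Functions of weight zero take the same value at $x$ and $\theta\cdot x$. Hence
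\begin{equation}\label{eq:sum}
\|p_s(x,\cdot)-p_s(\theta\cdot x,\cdot)\|_2^2\leq4\sum_{k_i\neq0}e^{-\lambda_is}|\psi_i(x)|^2 .
\end{equation}

Consider first a term with $\lambda_i\leq1/\rho$. Let $j_1=\lfloor u(2\rho)\rfloor$ and $j_2=\lfloor u(\sqrt\rho)\rfloor$. Then $j_2-j_1\geq\max(U-1,0)$, and Lemma~\ref{lem:lattice}, applied to $A_*^{j_1}k_i$, gives
\[
\max\big(|A_*^{j_1}k_i|,\,|A_*^{j_2}k_i|\big)\geq3^{U/2-1}\geq e^{U/2}/3 .
\]
Lemma~\ref{lem:barrier} applies at both radii $2\rho$ and $\sqrt\rho$, and $W_{2\rho}\subset W_{\sqrt\rho}$. Therefore
\[
\int_{W_{2\rho}}|\psi_i|^2d\mu\leq4\exp(-e^{U/2}/3).
\]
The ball $B(x,\rho)$ lies in $W_{2\rho}$. There $\Delta|\psi_i|^2=2|\nabla\psi_i|^2-2\lambda_i|\psi_i|^2\geq0$, by Lemma~\ref{lem:weight}. From~\eqref{eq:MV}, \eqref{eq:BG} and~\eqref{eq:vol} we get
\[
|\psi_i(x)|^2\leq C\rho^{-7}\exp(-e^{U/2}/3).
\]
Moreover, $\sum_ie^{-\lambda_is}=\int_Mp_{2s}(y,y)\,d\mu(y)\leq C_\sigma$ by~\eqref{eq:bounded}. So these terms contribute at most $C_\sigma\rho^{-7}\exp(-e^{U/2}/3)$ to~\eqref{eq:sum}.

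The terms with $\lambda_i>1/\rho$ contribute at most $4e^{-s/(2\rho)}p_s(x,x)\leq C_\sigma e^{-s/(2\rho)}$. Since $u'\leq1/r$, we have $e^{U/2}\leq\rho^{-1/4}$. Thus this contribution obeys the same bound, after enlarging $C_\sigma$.

Finally, the semigroup property and the Cauchy--Schwarz inequality give
\[
|p_{2s}(x,y)-p_{2s}(\theta\cdot x,y)|\leq\|p_s(x,\cdot)-p_s(\theta\cdot x,\cdot)\|_2\;p_{2s}(y,y)^{1/2}.
\]
The last factor is at most $C_\sigma$ by~\eqref{eq:bounded} and~\eqref{eq:vol}.
\end{proof}

\subsection{Conclusion of Theorem~\ref{thm:kernel}}\label{sec:conclude}

For small $\ell$, put $\rho=\ell/c_1$, $r_0=\rho/8$ and $N=\log(1/\rho)$. Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$. Define
\[
u(r)=c_2\sqrt N\;\zeta\Big(\frac{\log(1/r)}N\Big).
\]
This function vanishes for $r\leq\rho^{3/4}$, hence for $r\leq2\rho$, and it equals $c_2\sqrt N$ for $r\geq\sqrt\rho$. Furthermore,
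\[
ru'\leq c_2\|\zeta'\|_\infty,\quad r^2|u''|\leq c_2(\|\zeta'\|_\infty+\|\zeta''\|_\infty),\quad\int_0^\infty r(u')^2dr=c_2^2\int_\R(\zeta')^2 .
\]
So $u$ is a profile if $c_2>0$ is a small absolute constant, and $U=c_2\sqrt N$.

For $D=7$, let $M_\ell$ be the corresponding manifold and let $x_\vartheta$ be the orbit of Lemma~\ref{lem:orbit}, which satisfies~\eqref{eq:sep}. For $D>7$, take the product of this manifold with the flat torus $\R^{D-7}/(D-7)^{-1/2}\Z^{D-7}$. That torus has diameter $1/2$ and volume at most $1$. The product thus lies in $\MM_D(v_D)$ for a fixed $v_D>0$, and its heat kernel is the product of the two heat kernels.

In both cases $\mu(M_\ell)\leq1$. By Proposition~\ref{prop:kernel}, the left-hand side of~\eqref{eq:close} is at most
\[
C(D,\sigma)\exp\big(4N-e^{c_2\sqrt N/2}/6\big).
\]
Since $N=\log(1/\ell)+O(1)$, this gives~\eqref{eq:close} with $c_0=c_2/4$ when $\ell\leq\ell_0(D,\sigma)$.

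The sectional curvatures are $O(r_0^{-2})=O(\ell^{-2})$. After multiplying distances by $1/\ell$, the curvature is bounded and, by~\eqref{eq:BG}, every unit ball has volume at least $v_D$. By a theorem of Cheeger, Gromov and Taylor~\cite{CGT}, these two bounds imply a lower bound on the injectivity radius that depends only on them and on the dimension. Scaling back completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We use the following form of the usual reduction to testing.

\begin{lemma}\label{lem:testing}
Let $\vartheta\mapsto x_\vartheta$ be a continuous loop in $M$ that satisfies~\eqref{eq:sep}. Assume that $\|p_{\sigma^2}(x_\vartheta,\cdot)-p_{\sigma^2}(x_0,\cdot)\|_1\leq\tau$ for all $\vartheta$, and identify $x_\vartheta$ with a constant function. Then for every procedure $Q_n$ and every $\epsilon>0$,
\[
\frac1{2\pi}\int_0^{2\pi}\E_{x_\vartheta}Q_n\big(f:\ d_1(f,x_\vartheta)\leq\epsilon\big)\,d\vartheta\leq\frac\epsilon\ell+\frac{n\tau}2 .
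\]
\end{lemma}

\begin{proof}
The laws of the data under $x_\vartheta$ and $x_0$ are within total variation distance $n\tau/2$. At this cost we may replace $\E_{x_\vartheta}$ by $\E_{x_0}$. Now fix $f$. If both $x_\vartheta$ and $x_{\vartheta'}$ are within $d_1$-distance $\epsilon$ of $f$, then~\eqref{eq:sep} gives $|e^{i\vartheta}-e^{i\vartheta'}|\leq2\epsilon/\ell$. The angle between $\vartheta$ and $\vartheta'$ is then at most $\pi\epsilon/\ell$. So the set $\{\vartheta:d_1(f,x_\vartheta)\leq\epsilon\}$ has length at most $2\pi\epsilon/\ell$, and Fubini's theorem finishes the proof.
\end{proof}

Let $\ell=\sqrt{\epsilon_n}$ and $M^{(n)}=M_\ell$. The choice of $C_*$ gives $c_0\sqrt{\log(1/\ell)}=2\log\log n$. By~\eqref{eq:close}, Lemma~\ref{lem:testing} applies with $\tau=e^{-(\log n)^2}$. For $\epsilon=\epsilon_n$ and large $n$, its right-hand side is
\[
\sqrt{\epsilon_n}+\tfrac n2e^{-(\log n)^2}\leq2\sqrt{\epsilon_n}.
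\]
Some $f_0\equiv x_\vartheta$ therefore satisfies the claimed bound. If $Q_n$ is the posterior of a prior that is invariant under isometries, the integrand in the lemma does not depend on $\vartheta$, and we may take $f_0\equiv x_0$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We first prove a version of~\eqref{eq:WL} that is uniform on $\MM_D$. We then show that the posterior contracts at a uniform polynomial rate in Kullback--Leibler divergence, and combine the two facts. In this section $\mu$ is normalized to be a probability measure, and $p_s$ is the density with respect to it. The constants $c$ and $C$ depend only on $D$ and $\sigma$.

\subsection{A Uniform Stability Estimate}

\begin{lemma}\label{lem:stability}
There is $H=H(D,\sigma)$ such that for all $M\in\MM_D$ and all $x,y,z\in M$ with $d=\dist_M(x,y)>0$,
\begin{gather}
|\log p_{\sigma^2}(x,z)-\log p_{\sigma^2}(y,z)|\leq Hd,\label{eq:lip}\\
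\|p_{\sigma^2}(x,\cdot)-p_{\sigma^2}(y,\cdot)\|_1\geq e^{-H/d^2}.\label{eq:logstab}
\end{gather}
\end{lemma}

\begin{proof}
When $\Ric\geq0$, the reverse Poincar\'e inequality~\cite[Theorem~4.7.2]{BGL} gives $\|\nabla e^{s\Delta/2}F\|_\infty\leq s^{-1/2}\|F\|_\infty$. Apply it with $s=\sigma^2/2$ and $F=p_s(\cdot,z)$. Together with~\eqref{eq:bounded}, this proves~\eqref{eq:lip}.

For~\eqref{eq:logstab}, expand in an orthonormal basis of eigenfunctions:
\[
\phi(s):=p_s(x,x)+p_s(y,y)-2p_s(x,y)=\sum_ie^{-\lambda_is/2}|\psi_i(x)-\psi_i(y)|^2 .
\]
This shows that $\phi$ is log-convex. By~\eqref{eq:LY} and the symmetry of the kernel,
\[
p_s(x,y)\leq Ce^{-d^2/(4s)}\min\big(p_s(x,x),p_s(y,y)\big).
\]
Choose $s_0=cd^2$, with $c\leq\sigma^2$ so small that the factor in front of the minimum is at most $1/2$ at $s=2s_0$. Since $p_s(x,x)\geq1$ for all $s$ and $x$,
\[
\phi(2s_0)\geq\tfrac12\big(p_{2s_0}(x,x)+p_{2s_0}(y,y)\big)\geq1 .
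\]
By~\eqref{eq:LY} and~\eqref{eq:BG}, we also have $\phi(s_0)\leq p_{s_0}(x,x)+p_{s_0}(y,y)\leq C\phi(2s_0)$. Hence the slope of $\log\phi$ on $[2s_0,\infty)$ is at least $-C/s_0$, and $\phi(2\sigma^2)\geq e^{-C/d^2}$. On the other hand, \eqref{eq:bounded} gives
\[
\phi(2\sigma^2)=\|p_{\sigma^2}(x,\cdot)-p_{\sigma^2}(y,\cdot)\|_2^2\leq C\|p_{\sigma^2}(x,\cdot)-p_{\sigma^2}(y,\cdot)\|_1 .
\]
As $d\leq1$, the last constant can be absorbed into $H$.
\end{proof}

\subsection{Contraction in Kullback--Leibler Divergence}

Write $h=h_n$ and $\eta=n^{-\beta/4}$. Throughout, $n$ is large in terms of $D,\sigma,\beta,L,q$ only. For measurable $f:[0,1]\to M$, let
\[
I_n(f)=\frac1n\sum_{i=1}^n\log\frac{p_{\sigma^2}(f_0(t_i),x_i)}{p_{\sigma^2}(f(t_i),x_i)},\qquad I(f)=\E_{f_0}I_n(f).
\]
The posterior is proportional to $e^{-nI_n}\,d\Pi_h$. By~\eqref{eq:lip}, the summands are bounded by $H$ in absolute value, and $I_n$ and $I$ are $H$-Lipschitz with respect to $d_\infty$. Both vanish at $f_0$.

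\emph{Entropy.} The prior is carried by the set $\PP_h$ of $(1/h)$-Lipschitz functions. By~\eqref{eq:BG}, $M$ has an $\eta$-net with at most $(2/\eta)^D$ points. Every $f\in\PP_h$ is within $d_\infty$-distance $2\eta$ of a function with values in this net that is constant on each of $\lceil1/(h\eta)\rceil$ equal intervals. The logarithm of the number of these step functions is at most $Cn^{1-3\beta/4}\log n=o(n\eta^2)$. Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-cn\eta^2}$,
\begin{equation}\label{eq:ulln}
\sup_{f\in\PP_h}|I_n(f)-I(f)|\leq(4H+1)\eta .
\end{equation}

\emph{Prior mass.} Let $G$ be the event that $f(kh)\in B(f_0(kh),\sqrt h)$ for $k=0,\dots,1/h$. Since $Lh\leq\sqrt h$, consecutive nodes of a path in $G$ are within distance $3\sqrt h$. Therefore $d_\infty(f,f_0)\leq5\sqrt h\leq5\eta$ on $G$, almost surely under the prior.

Let $x\in B(f_0(kh),\sqrt h)$ and $x'=f_0(kh+h)$. Then $B(x,\sqrt h)\subset B(x',3\sqrt h)$. By~\eqref{eq:LY} and~\eqref{eq:BG}, one step from $x$ lands in $B(x',\sqrt h)$ with probability at least $cV(x',\sqrt h)/V(x,\sqrt h)\geq c\,3^{-D}$. Since $1/h\leq n\eta$, we obtain $\Pi_h(G)\geq h^{D/2}e^{-C/h}\geq e^{-Cn\eta}$. Consequently,
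\begin{equation}\label{eq:denominator}
\int e^{-nI_n}\,d\Pi_h\geq e^{-5Hn\eta}\,\Pi_h(G)\geq e^{-Cn\eta}.
\end{equation}

It follows from~\eqref{eq:denominator} that there is $H'=H'(D,\sigma)$ such that, on the event~\eqref{eq:ulln},
\begin{equation}\label{eq:KL}
\Pi_h\big(f:\ I(f)>H'\eta\ \big|\ \{(t_i,x_i)\}_{i=1}^n\big)\leq e^{-n\eta}.
\end{equation}

\subsection{Conclusion of Theorem~\ref{thm:upper}}

Suppose that $I(f)\leq H'\eta$. Let $\epsilon^2=16H/(\beta\log n)$, and let $J$ be the set of $t$ with $\dist_M(f(t),f_0(t))>\epsilon$. Pinsker's inequality and~\eqref{eq:logstab} give
\[
H'n^{-\beta/4}\geq I(f)\geq\tfrac12e^{-2H/\epsilon^2}\int_Jp(t)\,dt=\tfrac12n^{-\beta/8}\int_Jp(t)\,dt .
\]
Since the diameter is at most one,
\[
d_q(f,f_0)\leq\epsilon+(2H'n^{-\beta/8})^{1/q}\leq2\epsilon .
\]
Together with~\eqref{eq:KL}, this proves part (a).

For part (b), let $M$ be the product of a circle of radius $\ell=\sigma/(2\sqrt{\log n})$ and a fixed flat torus of dimension $D-1$ and diameter at most $1/2$. Let $x_\vartheta$ run through the circle, so that~\eqref{eq:sep} holds. With respect to the uniform distribution, the heat kernel of the circle is
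\[
1+2\sum_{k\geq1}e^{-k^2\sigma^2/(2\ell^2)}\cos k(\,\cdot-\vartheta)=1+2\sum_{k\geq1}n^{-2k^2}\cos k(\,\cdot-\vartheta).
\]
So Lemma~\ref{lem:testing} applies with $\tau=8n^{-2}$. With $\epsilon=\ell/4$, its right-hand side is $1/4+4/n\leq1/2$. \qed

\section{Extension to a Fixed Limit Space}\label{sec:limit}

If singularities are allowed, the space no longer has to change with $n$. We recall the facts that we need. By Gromov's compactness theorem and the volume convergence theorem~\cite{CC}, every sequence $M_i$ in $\MM_D(v)$ has a subsequence that converges, in the measured Gromov--Hausdorff sense, to a compact metric space with its $D$-dimensional Hausdorff measure. Such a space is called a \emph{non-collapsed Ricci limit space}. It has a continuous heat kernel, and $p^{M_i}_s(x_i,y_i)\to p_s(x,y)$ whenever $x_i\to x$ and $y_i\to y$~\cite{Ding,AHT}. The model of Section~\ref{sec:setting} therefore makes sense on it.

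\begin{theorem}\label{thm:limit}
There is a limit $M_\infty$ of manifolds in $\MM_7(v_7)$ with the following property. For every $\sigma>0$, every $0<\gamma<1/2$ and all sufficiently small $\ell$, there are $x,y\in M_\infty$ with $\dist(x,y)\geq\ell$ and
\begin{equation}\label{eq:limit}
\|p_{\sigma^2}(x,\cdot)-p_{\sigma^2}(y,\cdot)\|_\infty\leq\exp\big(-\exp\big((\log(1/\ell))^\gamma\big)\big).
\end{equation}
In particular, the inverse of the embedding $x\mapsto p_{\sigma^2}(x,\cdot)\in L_2(M_\infty)$ is not H\"older continuous with any exponent. Moreover, for every $\alpha>2$ and all large $n$, each estimator $\hat f$ satisfies
\[
\sup_{f_0\ \mathrm{constant}}\E_{f_0}\,d_1(\hat f,f_0)\geq\exp\big(-(\log\log n)^\alpha\big).
\]
\end{theorem}

\begin{proof}
For $i\geq8$, let $\zeta_i:\R\to[0,1]$ be smooth, equal to $1$ on $[4,i]$ and to $0$ outside $[3,i+1]$, with $|\zeta_i'|\leq2$. Define $u_i$ by $u_i=0$ near $r=0$ and
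\[
r\,u_i'(r)=\frac{c_3\,\zeta_i(s)}{\sqrt s\,\log s},\qquad s=\log(1/r),
\]
where the right-hand side is zero for $s\leq3$. We have $\int r(u_i')^2dr\leq c_3^2/\log3$, and $ru_i'$ and $r^2u_i''$ are $O(c_3)$. So for a small absolute constant $c_3$, each $u_i$ is a profile with inner scale $e^{-i-1}/8$. Let $M_\infty$ be the limit of a subsequence of the corresponding manifolds. Its total measure is at most one, by~\eqref{eq:vol}.

Given a small $\ell$, let $\rho=\ell/c_1$ and $N=\log(1/\rho)\geq8$. For all $i\geq N$,
\[
u_i(\sqrt\rho)-u_i(2\rho)=\int_{N/2}^{N-\log2}\frac{c_3\,ds}{\sqrt s\,\log s}\geq\frac{c_3\sqrt N}{3\log N}.
\]
Lemma~\ref{lem:orbit} and Proposition~\ref{prop:kernel} give points $x_0$ and $x_\pi$ in the $i$-th manifold, at distance at least $\ell$, whose heat kernels differ everywhere by at most
\[
C_\sigma\exp\Big(4N-\tfrac16\exp\big(c_3\sqrt N/(6\log N)\big)\Big).
\]
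Along a further subsequence these points converge to some $x,y\in M_\infty$, and both bounds pass to the limit. This proves~\eqref{eq:limit} for small $\ell$. Its right-hand side is eventually smaller than every power of $\ell$, which excludes H\"older continuity of the inverse.

For the last claim, choose $1/\alpha<\gamma<1/2$ and define $\ell$ by $(\log(1/\ell))^\gamma=2\log\log n$. The laws of the data under the constant functions $x$ and $y$ are then within total variation distance $ne^{-(\log n)^2}\leq1/2$. Since $d_1(\hat f,x)+d_1(\hat f,y)\geq\ell$, the two risks add up to at least $\ell/2$. One of them is therefore at least $\frac14\exp(-(2\log\log n)^{1/\gamma})$, which exceeds the claimed bound for large $n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under nonnegative Ricci curvature and a diameter bound, the discretized BM posterior learns the law of the data at a uniform polynomial rate, by~\eqref{eq:KL}. The loss occurs entirely in the passage from this law to the regression function. In dimension at least seven, the loss is superpolynomial even under a lower bound on the volume, and no other prior or estimator avoids it. Three questions remain.

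\subsection{The Exact Rate in the Non-Collapsed Class}

We do not know the optimal uniform rate on $\MM_D(v_D)$. The exponent in~\eqref{eq:close} cannot be improved by choosing a better profile in Proposition~\ref{prop:kernel}. Indeed, \eqref{eq:profile} and the Cauchy--Schwarz inequality give $U\leq\sqrt{\log(1/\rho)/(4K)}$.

\subsection{Lower Dimensions and Larger Volume}

The cross-section $\Sb^3\times\Sb^3$ restricts our examples to $D\geq7$, and the constant $v_D$ is small. The result of~\cite{WZ} suggests that polynomial rates return when small balls have almost Euclidean volume. It would be interesting to find the least dimension, and the largest volume ratio, for which they fail.

\subsection{Stronger Curvature Assumptions}

We controlled only the Ricci curvature, and only from below. We do not know whether a lower bound on the sectional curvature, or a two-sided bound on the Ricci curvature, gives a uniform polynomial rate in the non-collapsed case.

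\begin{thebibliography}{99}

\bibitem{Agmon} S.~Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.

\bibitem{AHPT} L.~Ambrosio, S.~Honda, J.~W.~Portegies and D.~Tewodrose. Embedding of $\mathrm{RCD}^*(K,N)$ spaces in $L^2$ via eigenfunctions. \emph{J. Funct. Anal.}, 280:108968, 2021.

\bibitem{AHT} L.~Ambrosio, S.~Honda and D.~Tewodrose. Short-time behavior of the heat kernel and Weyl's law on $\mathrm{RCD}^*(K,N)$ spaces. \emph{Ann. Global Anal. Geom.}, 53:97--119, 2018.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BBG} P.~B\'erard, G.~Besson and S.~Gallot. Embedding Riemannian manifolds by their heat kernel. \emph{Geom. Funct. Anal.}, 4:373--398, 1994.

\bibitem{Besse} A.~L.~Besse. \emph{Einstein Manifolds}. Springer, 1987.

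\bibitem{BNS} E.~Bru\`e, A.~Naber and D.~Semola. Fundamental groups and the Milnor conjecture. \emph{Ann. of Math.}, 201, 2025.

\bibitem{CC} J.~Cheeger and T.~H.~Colding. On the structure of spaces with Ricci curvature bounded below. I. \emph{J. Differential Geom.}, 46:406--480, 1997.

\bibitem{CGT} J.~Cheeger, M.~Gromov and M.~Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.}, 17:15--53, 1982.

\bibitem{CN} T.~H.~Colding and A.~Naber. Characterization of tangent cones of noncollapsed limits with lower Ricci bounds and applications. \emph{Geom. Funct. Anal.}, 23:134--148, 2013.

\bibitem{DZ} Q.~Deng and X.~Zhao. Unique continuation problem on RCD spaces. I. arXiv:2212.14237.

\bibitem{Ding} Y.~Ding. Heat kernels and Green's functions on limit spaces. \emph{Comm. Anal. Geom.}, 10:475--514, 2002.

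\bibitem{EHHS} B.~Eltzner, P.~Hansen, S.~F.~Huckemann and S.~Sommer. Diffusion means in geometric spaces. arXiv:2105.12061.

\bibitem{FW} A.~Fannjiang and L.~Wo{\l}owski. Noise induced dissipation in Lebesgue-measure preserving maps on $d$-dimensional torus. \emph{J. Stat. Phys.}, 113:335--378, 2003.

\bibitem{GGV} S.~Ghosal, J.~K.~Ghosh and A.~W.~van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28:500--531, 2000.

\bibitem{HS} S.~Honda and Y.~Sire. Sobolev mappings between RCD spaces and applications to harmonic maps: a heat kernel approach. arXiv:2105.08578.

\bibitem{HEH} S.~Hundrieser, B.~Eltzner and S.~F.~Huckemann. A lower bound for estimating Fr\'echet means. arXiv:2402.12290.

\bibitem{LS} P.~Li and R.~Schoen. $L^p$ and mean value properties of subharmonic functions on Riemannian manifolds. \emph{Acta Math.}, 153:279--301, 1984.

\bibitem{LY} P.~Li and S.-T.~Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.}, 156:153--201, 1986.

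\bibitem{Freq} Polynomial growth and unbounded harmonic frequency in dimension five. Preprint, arXiv:2612.50177.

\bibitem{Por} J.~W.~Portegies. Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. \emph{Comm. Pure Appl. Math.}, 69:478--518, 2016.

\bibitem{WZ} B.~Wang and X.~Zhao. Canonical diffeomorphisms of manifolds near spheres. arXiv:2109.14803.

\bibitem{WL} X.~Wang and G.~Lerman. Nonparametric Bayesian regression on manifolds via Brownian motion. arXiv:1507.06710.

\end{thebibliography}

\end{document}
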